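# AUDITING ACCURACY CHANGE WITHOUT INITIAL JUDGMENTS: DITHERED ADVICE AND THE PARALLAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does AI advice improve a person's judgment? Final decisions alone leave this change unidentified, so studies elicit initial judgments, withhold advice, or fit a behavioral model. We give a fourth route for tasks in which people average their own judgment with the advice: add a small recorded random perturbation, or *dither*, to the advice. The averaging weight is unobserved and may depend on the judgment, the truth, and the dither itself. For scalar judgments this route fails. In every dimension $d\ge2$, an arbitrarily small dither identifies the accuracy change, provided the advice is never copied verbatim. We determine the exact statistical price for squared loss. If the dither has relative radius $\delta$ and a fraction $g$ of responses copy the advice, the minimax error from $n$ final-only records is $(g+n^{-1/2})^{(2/\pi)\arcsin\delta}$ up to logarithms, even over adaptive designs. In high dimension, a dither of radius $\sqrt{2\log(n)/d}$ already gives the parametric rate through a closed-form estimator, and a single final response approximately reveals the judgment behind it.

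## 1 INTRODUCTION

Evaluations of human–AI decision-making often compare what a person believed before seeing advice with what they decided afterwards. Deployed systems rarely record the first of these. Asking for it takes effort and can change the decision under study (Fogliato et al., 2022).

Anonymous (2027) quantifies what is lost. When people keep their label or adopt the AI's, final-only records confine the accuracy change to an interval whose width is the human–AI agreement rate. Among the audited papers from which that rate could be recovered, its median was 0.75. Continuous judgments remain unidentified even when the final response is known to be a weighted average of judgment and advice. The remedies examined there are direct measurement and further behavioral restrictions, which the experiments calibrate on measured initial judgments. Open-ended decisions, measurement budgets, and the effects of elicitation are left as open problems.

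We ask whether a system can measure its own effect while giving nearly its best advice on every trial and never asking for an initial judgment. Randomizing the advice is a natural first step, but regressing responses on the randomization is not valid, because the weight people give to advice depends on how far it lies from their own view (Schultze et al., 2015).

We use geometry instead. Whatever the weight, the final response lies on the ray from the advice toward the hidden judgment. It reveals the direction of that judgment and conceals its distance. Moving the advice slightly turns the ray, and the amount of turning carries information about distance, as in stellar parallax. The difficulty is that each judgment is seen from only one viewpoint. Our contributions are:

- We show that an arbitrarily small dither identifies the distribution of pre-advice judgments if and only if judgments have at least two dimensions. For probability reports, this means at least three labels.
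- We determine the minimax rate for the change in squared loss up to logarithmic factors. Without copying it is $n^{-\theta/\pi}$, where $\theta$ is the parallax angle. The estimator is explicit and tolerates departures from averaging and dependence across trials.
- We show that in high dimension a dither just above $d^{-1/2}$ matches the rate of direct elicitation and recovers individual judgments, and that dithers well below $d^{-1/2}$ cannot.

## 2 WHAT FINAL RESPONSES LEAVE UNIDENTIFIED

On each trial there is a ground truth $y$, a model output $a\in\mathbb R^d$, and an unrecorded pre-advice judgment $\hat y_{\mathrm h}\in\mathbb R^d$. We put $h:=\hat y_{\mathrm h}-a$ and choose units so that $|h|\le1$. The system displays $\hat y_{\mathrm a}=a+\xi$. The dither $\xi$ lies in the open ball $B_\delta$ of radius $\delta\in(0,1)$ about the origin. The final response is

$$\hat y=(1-w)\hat y_{\mathrm h}+w\hat y_{\mathrm a},\qquad w\in[0,1].\tag{1}$$

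This is the vector form of the convex-combination constraint of Anonymous (2027, Eq. 26). Keep-or-adopt is the case $w\in\{0,1\}$. We call $w=1$ *copying* and write $g$ for its probability.

A *population* is a law for $(y,a,\hat y_{\mathrm h})$ together with an arbitrary conditional law for $w$ given $(y,a,\hat y_{\mathrm h},\xi)$. Trials are independent draws from the population unless stated otherwise. A *design* chooses $\xi$, possibly at random, from $(y,a)$ and earlier records. The *uniform design* draws $\xi$ uniformly from $B_\delta$, independently of $(y,a,\hat y_{\mathrm h})$ and of earlier trials. The final-only record is $(y,a,\xi,\hat y)$, and the target for a loss $\ell$ is

$$\Delta:=Q-\mathbb E\,\ell(\hat y,y),\qquad Q:=\mathbb E\,\ell(\hat y_{\mathrm h},y).$$

Final losses are observed, so the problem is to learn $Q$.

Judgments may be locations, forecast trajectories, or score vectors. With $K$ labels they may be probability vectors or centered log-probabilities, so that $d=K-1$ and Eq. 1 is linear or logarithmic opinion pooling. The 0–1 loss of the top label then makes $\Delta$ the accuracy change. Copying means reproducing the whole vector, so $g$ can be zero even when the top labels always agree. For squared loss $\ell(\hat y,y)=|\hat y-y|^2$, which includes the Brier score, we put $z:=y-a$ and assume $|z|\le1$.

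**Proposition 1** (Two cases without identification)**.** *Suppose $g=0$ and the loss is squared. Without dither, in any dimension, populations with identical records can have values of $Q$ that differ by any amount below $1$. If $d=1$, they can differ by $1-\delta^2$ under every design.*

To see this, take $y=a=0$, a unit vector $e_1$, and $t\in(0,1)$. People with $h=te_1$ and people with $h=e_1$ can both always answer $te_1$. When $d=1$ and $t=\delta$, this remains possible for every $\xi\in B_\delta$. If a decision threshold separates the two judgments, pre-advice accuracy can be either zero or one.

## 3 RECOVERING THE ACCURACY CHANGE WITH DITHERED ADVICE

Write $\operatorname{dir}(x)=x/|x|$, with $\operatorname{dir}(0)=0$, and define the observed and true directions

$$u:=\operatorname{dir}(\hat y-\hat y_{\mathrm a}),\qquad u_*:=\operatorname{dir}(h-\xi).$$

Equation 1 gives $\hat y-\hat y_{\mathrm a}=(1-w)(h-\xi)$. Hence $u=u_*$ whenever $w<1$. We first ask what these directions identify, then how quickly, and finally how the answer changes with dimension.

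### 3.1 Identification from an Arbitrarily Small Dither

**Theorem 1** (Identification in dimension at least two)**.** *Let $d\ge2$ and use the uniform design with any $\delta\in(0,1)$. Suppose $(y,a,\hat y_{\mathrm h},\mathbf 1\{w=1\})$ is independent of $\xi$, which is automatic when $g=0$. Then the distribution of the records determines the distribution of $(y,a,\hat y_{\mathrm h})$ on the event $\{w<1\}$. In particular, if $g=0$, then $\Delta$ is point identified for every bounded measurable loss.*

*For 0–1 loss, if each trial admits both a correct and an incorrect pre-advice judgment, the sharp identified set is*

$$[\Delta_0-p_-,\ \Delta_0+p_+].$$

*Here $\Delta_0$ is the identified contribution of non-copying trials, and $p_+$ and $p_-$ are the probabilities of copying correct and incorrect advice.*

The width is therefore the rate of verbatim copying, in place of the rate of label agreement. The proof in Appendix A reduces the claim to a known uniqueness theorem in tomography.

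### 3.2 The Exact Rate

Identification does not say how many records are needed, or what happens when the dither influences who copies. Our main result answers both questions for squared loss.

Let $\mathbf M_g$ contain the populations with $\Pr(w=1\mid y,a,\xi)\le g$ for all $(y,a,\xi)$. Define

$$\mathcal R(n,g):=\inf_{\text{design},\,\widehat Q}\ \sup_{\mathbf M_g}\ \mathbb E|\widehat Q-Q|,$$

where $\widehat Q$ uses $n$ records. Let $\mathcal W(g)$ be the supremum of $|\Delta-\Delta'|$ over pairs in $\mathbf M_g$ with the same record distribution under the uniform design. This is the worst-case width of the identified set. Finally, put

$$\theta:=\arcsin\delta,\qquad L(\varepsilon):=\log(e+1/\varepsilon).$$

The *parallax angle* $\theta$ is the angular radius of the dither ball as seen from the farthest possible judgment.

**Theorem 2** (The parallax rate)**.** *For every $d\ge2$ and $\delta\in(0,1)$ there is a constant $C=C(d,\delta)$ such that, for all $n\ge1$ and $g\in[0,1]$, with $\varepsilon=g+n^{-1/2}$,*

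$$\frac{\varepsilon^{2\theta/\pi}}{C\,L(\varepsilon)^{C}}\ \le\ \mathcal R(n,g)\ \le\ C\,L(\varepsilon)^{C}\,\varepsilon^{2\theta/\pi}.\tag{2}$$

*For $g>0$, the same two bounds hold for $\mathcal W(g)$ with $\varepsilon=g$. The uniform design attains the upper bound.*

The exponent is the same in all dimensions $d\ge2$, and adapting the design does not improve it. The estimator averages one score per trial (Appendix B), so it needs neither repeated items nor repeated participants. Its guarantee also extends beyond Eq. 1.

**Corollary 1** (Departures from averaging and dependent trials)**.** *Drop Eq. 1 and independence across trials. Suppose each $\xi_i$ is uniform on $B_\delta$ and independent of earlier trials and $(y_i,a_i,\hat y_{\mathrm h,i})$ taken together, and that*

$$\frac1n\sum_i\mathbb E|u_i-u_{*,i}|\le\eta.$$

*Then the realized mean pre-advice loss $n^{-1}\sum_i|h_i-z_i|^2$ can be estimated with expected error at most the upper bound in Eq. 2, with $\varepsilon=\eta+n^{-1/2}$.*

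The single sensitivity parameter $\eta$ covers copying, rounding, and responses off the ray. People may also learn from earlier trials in any way.

### 3.3 High-Dimensional Judgments

Theorem 2 fixes $d$ while $n$ grows. When $d$ is large, a random dither is nearly orthogonal to $h$, and much more is possible. In this subsection $w$ may be **any real number**, so people may move away from the advice or overshoot it.

For a single trial, define

$$\widehat w:=\frac{\langle\hat y-a,\xi\rangle}{|\xi|^2},\qquad \widehat h:=\xi+\frac{\hat y-\hat y_{\mathrm a}}{1-\widehat w},$$

with $\widehat h=0$ if $\widehat w=1$. To estimate the mean loss, choose $\bar u\in\{u,-u\}$ with $\langle\xi,\bar u\rangle\le0$. Walk from $\xi$ in direction $-\bar u$ to the boundary of $B_\delta$. Let $D$ be the distance walked and $\xi_0=\xi-D\bar u$ the point reached. Set

$$T:=|\xi_0-z|^2+2(d+1)D\,\langle\xi_0-z,\bar u\rangle+\tfrac12(d+1)(d+2)D^2,\tag{3}$$

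and set $T=0$ on copying trials.

**Theorem 3** (The threshold $\delta\asymp d^{-1/2}$)**.** *Let $d\ge2$ and $\delta\le1/4$. There are absolute constants $c,C>0$ such that the following hold.*

*(a) Under the uniform design, $\widehat w-w=(1-w)Z$ for a random variable $Z$ with $\mathbb E|Z|\le2/(\delta\sqrt d)$. For $0<t\le2$,*

$$\Pr(|\widehat h-h|>t)\le g+\frac{8}{t\,\delta\sqrt d}.$$

*(b) Under the uniform design, if $\delta^2d\ge1$ and $p:=g+e^{-\delta^2d/2}$, then*

$$\mathbb E\Big|\frac1n\sum_iT_i-Q\Big|\le C\big[n^{-1/2}+p\,L(p)^2\big].$$

*(c) $\mathcal R(n,0)\ge c\min\{1,(n\delta^2d)^{-1/2}\}$.*

For $n\ge2$ and $d\ge32\log n$, take $\delta^2=2\log(n)/d$. The error in (b) is then $O(n^{-1/2}+gL(g)^2)$, while the expected squared error of the advice rises by at most $2\log(n)/d$. Conversely, if $\delta^2d\to0$, part (c) rules out a dimension-free sample size. Taking $n=1$ in (c) also rules out recovery of individual judgments.

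## 4 IMPLICATIONS FOR STUDY DESIGN

Table 1 summarizes what a study can establish without eliciting initial judgments.

Table 1: **What final-only records establish.** Rates omit logarithmic factors.

| Response and design | Target | Result |
|---|---|---|
| Labels under keep-or-adopt (Anonymous, 2027) | Accuracy | Width equals label agreement |
| Vectors without dither, or scalars with dither | Accuracy or squared loss | Constant worst-case width |
| $d\ge2$, copying unaffected by dither | Accuracy | Width equals copying rate $g$ |
| $d\ge2$, arbitrary copying | Squared loss | Error $(g+n^{-1/2})^{2\theta/\pi}$ |
| $\delta^2d\ge2\log n$ | Squared loss | Error at most of order $g+n^{-1/2}$ |

**In low dimension, small dithers are expensive.** Without copying, precision $t$ requires $n=t^{-\pi/\theta}$ records up to logarithms. This is $t^{-6}$ at $\delta=1/2$ and about $t^{-31}$ at $\delta=1/10$, against $t^{-2}$ for elicitation. No better estimator or design removes this cost, so sparse elicitation will usually be the practical choice there.

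**In high dimension, routine use can supply the audit.** Every trial receives nearly optimal advice and contributes to the estimate. Because Theorem 3(a) applies to single trials, it also reveals how much each decision relied on the advice, which a comparison with a no-advice arm does not.

## 5 RELATED WORK

Unobserved initial judgments have been handled through cognitive models with auxiliary data (Tejeda et al., 2022), planned missing data (Himmelstein & Budescu, 2026), and partial identification (Anonymous, 2027). Randomizing whether advice is offered (Ben-Michael et al., 2025) or which option it recommends (Shrestha et al., 2026) identifies effects on final choices, with a no-advice arm supplying the unaided baseline. Random-coefficient regression (Beran & Hall, 1992) would apply to Eq. 1 if the weight were independent of the advice. We use neither a no-advice arm nor that independence.

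For $d=1$, directions are current-status data (Groeneboom & Wellner, 1992). Dither restores scale in one-bit and phase-only sensing, either through many measurements of one signal (Knudson et al., 2016; Chen & Ng, 2022) or through a dither range that covers the data (Chen et al., 2022). We have one measurement per judgment and a dither much smaller than the data. The statistic $\widehat w$ is the correlation detector of spread-spectrum watermarking (Cox et al., 1997).

Directions from all viewpoints are known to determine a distribution (Koltchinskii, 1997). Uniqueness from restricted viewpoints is known in tomography (Hamaker et al., 1980; Ilmavirta & Mönkkönen, 2020), and Theorem 1 is an application of it. Stability has been studied for interior tomography (Katsevich et al., 2012), and it is logarithmic for general targets in the related fractional continuation problem (Rüland & Salo, 2020). Exponents given by harmonic measure are familiar in analytic continuation (Trefethen, 2020), and complex-analytic arguments give minimax rates for other linear functionals (Polyanskiy & Wu, 2019). Our extrapolation step is a Carleman formula (Aizenberg, 1993). To our knowledge, the matching exponent in Theorem 2 and the estimator in Eq. 3 are new.

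## 6 CONCLUSION AND DISCUSSION

For vector judgments that are averaged with advice, slightly randomized advice makes final-only records sufficient to measure the change in decision quality. The parallax angle sets the cost in fixed dimension, and the cost nearly disappears in high dimension.

The main behavioral assumption is that one weight applies to all coordinates of a response. It is testable with paired data, and we have not tested it. In the scalar slider data analyzed by Anonymous (2027), about 9% of responses move away from the advice and 12% overshoot it. Moving away leaves $u$ unchanged, and Theorem 3 also permits overshoot. Sideways departures are covered only by Corollary 1.

Three further limits apply. The target $\Delta$ describes the dithered workflow. The sharp rates concern squared loss, while for 0–1 accuracy in fixed dimension we prove identification only. The logarithmic factors in Theorem 2, and the exact transition between Theorems 2 and 3, remain open.

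---

**Appendix roadmap.** Appendix A proves Theorem 1. Appendix B constructs the estimator for Theorem 2 and Corollary 1, and Appendix C proves the matching lower bounds. Appendix D proves Theorem 3. In Appendices B and C, constants depend only on $(d,\delta)$ and may change between lines. The parameter $\lambda$ always exceeds a large constant $\lambda_0(d,\delta)$, so constant factors can be absorbed into $\lambda^C$.

## A IDENTIFICATION

On $\mathbb R^2$, write $I\varphi(h):=\int\varphi(\xi)\,|h-\xi|^{-1}d\xi$, and use the same notation for measures.

**Lemma 1** (Two planar identities)**.** *For $\varphi,\psi\in C_c^\infty(\mathbb R^2)$, put*

$$f(\xi,u):=\langle\nabla\varphi(\xi),u\rangle+\frac1{2\pi}\,u^\top\nabla^2\psi(\xi)\,u.\tag{4}$$

*Then $\int f(\xi,\operatorname{dir}(h-\xi))\,d\xi=I\varphi(h)+\psi(h)$ for every $h\in\mathbb R^2$.*

*Proof.* Use polar coordinates $\xi=h-ru$, so that $d\xi=r\,dr\,du$. Integration by parts gives

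$$\int_0^\infty-r\,\partial_r[\varphi(h-ru)]\,dr=\int_0^\infty\varphi(h-ru)\,dr,\qquad \int_0^\infty r\,\partial_r^2[\psi(h-ru)]\,dr=\psi(h).$$

Now integrate over the unit circle. □

We use the following case of Ilmavirta & Mönkkönen (2020, Theorem 1.1): *if a compactly supported distribution $\nu$ on $\mathbb R^2$ and its potential $I\nu$ both vanish on a nonempty open set, then $\nu=0$.*

**Proof of Theorem 1.** Take two populations that satisfy the hypothesis and have the same record distribution. For a bounded measurable $F(y,a)$, let $\nu_F$ be the difference between their signed measures

$$A\mapsto\mathbb E[F(y,a)\mathbf 1\{w<1,\ h\in A\}].$$

Fix a $2\times d$ matrix $P$ with orthonormal rows, and let $\nu$ be the image of $\nu_F$ under $P$. The projected dither $P\xi$ has density

$$\varpi(x)=\frac d{2\pi\delta^2}\big(1-|x|^2/\delta^2\big)^{(d-2)/2},\qquad|x|<\delta.\tag{5}$$

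Take $\varphi,\psi$ supported in this open disc. We have $\operatorname{dir}(Pu)=\mathbf 1\{w<1\}\operatorname{dir}(Ph-P\xi)$ and $f(\cdot,0)=0$. Independence and Lemma 1 therefore give

$$\mathbb E\Big[F(y,a)\frac{f(P\xi,\operatorname{dir}(Pu))}{\varpi(P\xi)}\Big]=\mathbb E\big[F(y,a)\mathbf 1\{w<1\}(I\varphi+\psi)(Ph)\big].$$

The left side is determined by the records, so $\int(I\varphi+\psi)\,d\nu=0$. Taking $\varphi=0$ shows that $\nu$ vanishes on the disc. Taking $\psi=0$ and using Fubini's theorem shows that $I\nu$ does too. Hence $\nu=0$. As $P$ is arbitrary, the Fourier transform of $\nu_F$ vanishes everywhere, so $\nu_F=0$. This proves identification.

On a copying trial, the record does not depend on $\hat y_{\mathrm h}$. We may replace $\hat y_{\mathrm h}$ there by a correct or an incorrect judgment, chosen by an independent coin, without changing the records or the independence hypothesis. Thus $\Pr(w=1,\ \hat y_{\mathrm h}\text{ correct})$ takes every value in $[0,p_++p_-]$. The contribution of copying trials to $\Delta$ is $p_+$ minus this probability, and it fills $[-p_-,p_+]$. □

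## B THE UPPER BOUND IN THEOREM 2

### B.1 A Change of Variables

Both bounds use the following functions of a complex variable $\sigma=\alpha+i\gamma$:

$$X(\sigma):=\frac{\delta^2(1+\cosh\sigma)}{\cosh\sigma-\cos2\theta},\qquad \tau:=\tanh\frac\sigma2,\qquad v(\sigma):=\frac1{X(\sigma)}=1+\tau^2\cot^2\theta.\tag{6}$$

Three facts follow by substitution.

- On the real axis, $X\in(\delta^2,1]$. These are the squared distances of judgments outside the dither ball.
- On the line $\gamma=\pi$, $X=\delta^2(\cosh\alpha-1)/(\cosh\alpha+\cos2\theta)\in[0,\delta^2)$.
- The only zero of $v$ between these lines is $\sigma_0=2i\theta$, and $v'(\sigma_0)=2i/\sin2\theta$.

The exponent $2\theta/\pi$ is the relative height of $\sigma_0$ in this strip.

**Lemma 2** (Extrapolation)**.** *There are $c_0\in\mathbb R$, a real function $m$, and radii $b_\alpha\in[0,\delta)$ with $|c_0|+\int|m|\le Ce^{(\pi-2\theta)\lambda}$ such that, for all $x\in(\delta^2,1]$,*

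$$\Big|x-c_0-\int_{\mathbb R}\frac{m(\alpha)\,d\alpha}{\sqrt{x-b_\alpha^2}}\Big|\le\frac{C\lambda\,e^{-2\theta\lambda}}{\sqrt{x-\delta^2}}.$$

*The constants are uniform for $\delta$ in compact subsets of $(0,1)$.*

*Proof.* A direct calculation gives

$$\frac{1-X}{x-X}=\frac{1-\delta^2}{x-\delta^2}\cdot\frac{\cosh\sigma-1}{\cosh\sigma-\cosh\alpha_0},\qquad\cosh\alpha_0:=\frac{\delta^2+x\cos2\theta}{x-\delta^2}\ge1.$$

For $0<\gamma<2\pi$ we have $\cosh\sigma\notin[1,\infty)$. The right side is therefore finite and avoids $(-\infty,0]$, and its principal square root $K(\sigma)$ is holomorphic in that strip.

Factor $\cosh\sigma-\cosh\alpha_0=2\sinh\frac{\sigma+\alpha_0}2\sinh\frac{\sigma-\alpha_0}2$ and use $|\sinh(s+it)|\ge|\sin t|\cosh s$. This gives

$$|\cosh\sigma-\cosh\alpha_0|\ge\sin^2(\gamma/2)\,(\cosh\alpha+\cosh\alpha_0).$$

Since $|\cosh\sigma-1|\le\cosh\alpha+1$, it follows that

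$$|K(\sigma)|\le\frac1{\sqrt{x-\delta^2}\,\sin(\gamma/2)}.\tag{7}$$

Near $\sigma_0$ we have $K=\sqrt{(1-v)/(1-xv)}=1+\frac12(x-1)v+O(v^2)$. Hence

$$J(\sigma):=\frac{(K(\sigma)-1)\,e^{-i\lambda(\sigma-\sigma_0)}}{(\sigma-\sigma_0)^2}$$

has residue $i(x-1)/\sin2\theta$ at $\sigma_0$. Apply the residue theorem between the lines $\gamma=1/\lambda$ and $\gamma=\pi$. The vertical sides vanish by Eq. 7, so

$$x=1+\frac{\sin2\theta}{2\pi}\Big(\int_{\mathbb R}J(\alpha+i\pi)\,d\alpha-\int_{\mathbb R}J(\alpha+i/\lambda)\,d\alpha\Big).$$

The exponential in $J$ has modulus $e^{\lambda(\gamma-2\theta)}$. By Eq. 7, the second integral is at most the stated error. In the first integral,

$$K=\sqrt{1-b_\alpha^2}\Big/\sqrt{x-b_\alpha^2},\qquad b_\alpha^2:=X(\alpha+i\pi),$$

and no other factor depends on $x$. Taking real parts defines $c_0$ and $m$ and gives their bound. □

### B.2 A Score for One Trial

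**Lemma 3** (A nearly unbiased score)**.** *There is a measurable function $S(\xi,u,z)$, defined for $|u|\in\{0,1\}$ and $|z|\le1$, with the following properties. With $M:=\lambda^Ce^{(\pi-2\theta)\lambda}$,*

$$|S|\le M,\qquad|S(\xi,u,z)-S(\xi,u',z)|\le M|u-u'|\quad\text{whenever }|u'|=1.$$

*For $\xi$ uniform on $B_\delta$ and every $|h|\le1$,*

$$\big|\mathbb E_\xi S(\xi,\operatorname{dir}(h-\xi),z)-|h-z|^2\big|\le\lambda^Ce^{-2\theta\lambda}.$$

*Proof.* Steps 1–3 treat $d=2$. Put $\rho=1/\lambda$. We write $\approx$ for equality up to $\lambda^Ce^{-2\theta\lambda}$, and let the constant in $M$ grow from step to step.

*Step 1: leaving a margin.* Apply Lemma 2 with $(\delta-4\rho)/(1+\rho)$ in place of $\delta$ and with $x=|h|^2/(1+\rho)^2$. This changes $\theta$ by $O(1/\lambda)$, and so changes the exponentials by bounded factors. After rescaling $c_0$, $m$, and $b_\alpha$, we have $b_\alpha<\delta-4\rho$, $|c_0|+\int|m|\le M$, and

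$$|h|^2\approx c_0+\int\frac{m(\alpha)\,d\alpha}{\sqrt{|h|^2-b_\alpha^2}}\qquad\text{for }\delta-3\rho\le|h|\le1+\rho.\tag{8}$$

*Step 2: writing the kernels as potentials.* Let $\omega$ be the probability measure with density $(2\pi)^{-1}(1-|\zeta|^2)^{-1/2}$ on the unit disc. The classical potential of a charged disc is

$$b\int\frac{\omega(d\zeta)}{|h-b\zeta|}=\arcsin\frac b{|h|},\qquad0\le b<|h|.\tag{9}$$

Indeed, the mean of $|h-b\zeta|^{-1}$ over $|\zeta|=r$ is $|h|^{-1}\sum_j[(\frac12)_j/j!]^2(br/|h|)^{2j}$. Substituting $\int|\zeta|^{2j}d\omega=j!/(\frac32)_j$ gives the arcsine series.

Let $\kappa$ be a standard radial mollifier supported in $B_\rho$, and put $\kappa_z:=\kappa-\langle z,\nabla\kappa\rangle$. Then $\int\kappa_z=1$, $\int\xi\,\kappa_z(\xi)\,d\xi=z$, and $\|\kappa_z\|_{C^3}\le\lambda^C$. Define

$$\varphi_b(\xi):=\partial_b\Big[b\int\kappa_z(\xi-b\zeta)\,\omega(d\zeta)\Big],\qquad\varphi:=\int m(\alpha)\,\varphi_{b_\alpha}\,d\alpha.$$

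The function $\varphi$ is smooth, vanishes outside $B_{\delta-3\rho}$, and satisfies $\|\varphi\|_{C^2}\le M$. Convolving Eq. 9 with $\kappa_z$ and differentiating in $b$ gives

$$I\varphi_b(h)=\int\frac{\kappa_z(\xi)\,d\xi}{\sqrt{|h-\xi|^2-b^2}}\qquad\text{for }|h|>b+\rho.$$

Also, $\int\kappa_z(\xi)|h-\xi|^2d\xi$ differs from $|h-z|^2$ by a bounded quantity that does not depend on $h$. Convolving Eq. 8 with $\kappa_z$ therefore yields a constant $c_z$, with $|c_z|\le M$, such that

$$|h-z|^2\approx G(h):=c_z+I\varphi(h)\qquad\text{for }\delta-2\rho\le|h|\le1.$$

*Step 3: correcting the inner disc.* Take a smooth cutoff $0\le\chi\le1$ that equals one on $B_{\delta-2\rho}$, is supported in $B_{\delta-\rho}$, and has $\|\chi\|_{C^2}\le\lambda^C$. Put

$$\psi(h):=\chi(h)\big(|h-z|^2-G(h)\big).$$

Since $I$ commutes with derivatives, $\|\psi\|_{C^2}\le M$. The difference $G+\psi-|h-z|^2$ equals $(1-\chi)(G-|h-z|^2)$, so $G+\psi\approx|h-z|^2$ on the whole unit disc. Let $f_z$ be the function in Eq. 4 for this $\varphi$ and $\psi$. Lemma 1 gives

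$$c_z+\int f_z(\xi,\operatorname{dir}(h-\xi))\,d\xi\approx|h-z|^2\qquad\text{for }|h|\le1.\tag{10}$$

The function $f_z$ vanishes for $|\xi|\ge\delta-\rho$. On $|u|\le1$ it is bounded by $M$ and is $M$-Lipschitz in $u$.

*Step 4: general dimension.* Let $P$ be a uniformly random $2\times d$ matrix with orthonormal rows. With $\varpi$ from Eq. 5, set

$$S(\xi,u,z):=\frac d2\,\mathbb E_P\Big[c_{Pz}+\frac{f_{Pz}(P\xi,\operatorname{dir}(Pu))}{\varpi(P\xi)}\Big].$$

On $B_{\delta-\rho}$ we have $\varpi\ge\lambda^{-C}$, which bounds $S$. The bias bound follows from Eq. 10 and the identity $\frac d2\mathbb E_P|Px|^2=|x|^2$. Finally, for $|u'|=1$,

$$|\operatorname{dir}(Pu)-\operatorname{dir}(Pu')|\le\frac{2|u-u'|}{|Pu'|}.$$

The variable $|Pu'|^2$ equals one if $d=2$ and has the $\mathrm{Beta}(1,\frac{d-2}2)$ law otherwise. Thus $\mathbb E_P|Pu'|^{-1}<\infty$, which gives the Lipschitz bound. □

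### B.3 Proof of the Upper Bounds and Corollary 1

Let $\widehat Q:=n^{-1}\sum_iS(\xi_i,u_i,z_i)$, and work under the assumptions of Corollary 1. Replacing each $u_i$ by $u_{*,i}$ changes $\widehat Q$ by at most $M\eta$ in expectation. Center each $S(\xi_i,u_{*,i},z_i)$ at its conditional mean given earlier trials and $(h_i,z_i)$. The centered terms are martingale differences with variance at most $M^2$. Lemma 3 then gives

$$\mathbb E\Big|\widehat Q-\frac1n\sum_i|h_i-z_i|^2\Big|\le\lambda^Ce^{-2\theta\lambda}\big[1+e^{\pi\lambda}(\eta+n^{-1/2})\big].$$

Choosing $\lambda=\max\{\lambda_0,\pi^{-1}\log(1/\varepsilon)\}$ proves Corollary 1.

In $\mathbf M_g$ we may take $\eta=g$, and the realized mean loss differs from $Q$ by at most $4/\sqrt n$ in expectation. This bounds $\mathcal R(n,g)$. Two populations with the same record distribution have the same $\mathbb ES$, so their values of $Q$ differ by at most $2(\lambda^Ce^{-2\theta\lambda}+Mg)$. The same choice of $\lambda$, with $\varepsilon=g$, bounds $\mathcal W(g)$. □

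## C THE LOWER BOUND IN THEOREM 2

### C.1 Spherical Populations

Throughout this appendix $y=a=0$, so $Q=\mathbb E|h|^2$. We use judgments with $|h|>\delta$ and the following *exit rule*: $\hat y$ is the point where the segment from $\xi$ to $h$ leaves $B_\delta$. Then $0<w<1$, and $\hat y$ is a function of $(\xi,u_*)$.

Let $h$ be uniform on the sphere of radius $s\in(\delta,1]$, and fix $\xi\in B_\delta$. For a unit vector $u$, put

$$t=\langle\xi,u\rangle,\qquad\beta=|\xi|^2-t^2\in[0,\delta^2),\qquad q=\sqrt{s^2-\beta},\qquad r=q-t.$$

The ray from $\xi$ in direction $u$ meets the sphere at distance $r$, and the cosine of its angle with the normal there is $q/s$. Relative to the uniform law on directions, $u_*$ therefore has density

$$p_s(u\mid\xi)=\frac{r^{d-1}}{s^{d-2}q}=\frac{\big(\sqrt{1-\beta v}-t\sqrt v\big)^{d-1}}{\sqrt{1-\beta v}},\qquad v=s^{-2}.\tag{11}$$

**Shared two-point argument.** Suppose that, for every $\xi$, the laws of $\hat y$ under two populations have Hellinger affinity at least $1-1/(4n)$. Integrating out the trials from last to first shows that, under any design, the laws of $n$ records have affinity at least $(1-\frac1{4n})^n\ge3/4$. Their total variation distance is then at most $\sqrt7/4<2/3$. By Le Cam's inequality, every estimator has expected error at least $|Q-Q'|/6$ under one of the two populations.

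### C.2 A Nearly Invisible Perturbation

**Lemma 4.** *Let $d=2k+1\ge3$. There is a signed measure $\nu$ on $(\delta,1]$ with total mass zero and total variation at most $\lambda^C$ such that*

$$\Big|\int s^2\,\nu(ds)\Big|\ge\lambda^{-C}e^{-2\theta\lambda},\qquad\sup_{\xi\in B_\delta,\ |u|=1}\Big|\int p_s(u\mid\xi)\,\nu(ds)\Big|\le\lambda^Ce^{-\pi\lambda}.$$

*Proof.* We regard functions of $s$ as functions of $v=s^{-2}$. Let

$$\mathcal D:=v\partial_v\prod_{j=1}^k\big(v\partial_v-j+\tfrac12\big).$$

This operator annihilates $1,v^{1/2},v^{3/2},\dots,v^{k-1/2}$, and it maps $1/v$ to a nonzero multiple of $1/v$. For real $F$ smooth on $[1,\delta^{-2}]$, define, in the notation of Eq. 6,

$$\Lambda(F):=\int_{\mathbb R}e^{i\lambda\sigma}\big[\tau^2(1-\tau^2)\big]^{k+2}(\mathcal DF)(v(\sigma))\,d\sigma.$$

This number is real, because everything except $e^{i\lambda\sigma}$ is real and even in $\sigma$.

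*The functional is a measure.* Along the real axis, $v\partial_v=A\,\partial_\sigma$ with $A=v\tan^2\theta/[\tau(1-\tau^2)]$. Consider a weight

$$\Omega=e^{i\lambda\sigma}\big[\tau^2(1-\tau^2)\big]^j\,\Pi(\tau,\lambda),$$

where $\Pi$ is a polynomial and $j\ge2$. Then $A\Omega$ is smooth and vanishes at infinity. Integration by parts replaces $\Omega\cdot v\partial_v$ by $-\partial_\sigma(A\Omega)$. Since $\partial_\sigma\tau=(1-\tau^2)/2$, this is a weight of the same form with $j-1$ in place of $j$.

After $k+1$ such steps, $\Lambda(F)=\int\Omega(\sigma)F(v(\sigma))\,d\sigma$ for a weight with $j=1$. In particular, $\int|\Omega|\le\lambda^C$. Let $\nu$ be the image of $\operatorname{Re}\Omega(\sigma)\,d\sigma$ under $s=v(\sigma)^{-1/2}$. Then $\int F\,d\nu=\Lambda(F)$, and $\nu$ has total mass $\Lambda(1)=0$.

*Bounds in the strip.* For $0\le\gamma<\pi$ we have $|\cosh(\sigma/2)|\ge\cos(\gamma/2)\cosh(\alpha/2)$ and $|\sinh(\sigma/2)|\le\cosh(\alpha/2)$. Therefore

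$$|\tau|\le\frac1{\cos(\gamma/2)},\qquad|1-\tau^2|^{1/2}\le\frac1{\cos(\gamma/2)\cosh(\alpha/2)}.\tag{12}$$

*The target.* We have $\int s^2d\nu=\Lambda(1/v)$. Shift the contour to a fixed height $\gamma\in(2\theta,\pi)$, which Eq. 12 permits. The only pole crossed is the simple pole at $\sigma_0$, where $\tau^2(1-\tau^2)=-\tan^2\theta\sec^2\theta\ne0$. Hence $|\Lambda(1/v)|=c\,e^{-2\theta\lambda}+O(e^{-\gamma\lambda})$ with $c>0$. This proves the first claim.

*The observations.* Expand Eq. 11 in powers of $t$, using $d-1=2k$. The odd powers contribute a linear combination of $v^{1/2},\dots,v^{k-1/2}$, which $\mathcal D$ annihilates. The even powers contribute

$$\sum_{j=0}^k\binom{2k}{2j}t^{2j}\,v^j(1-\beta v)^{k-j-1/2}.$$

Thus $\mathcal Dp_s$ is a sum, with bounded coefficients, of boundedly many terms $v^l(1-\beta v)^{l'}$, where $l$ is an integer, $0\le l\le2k+1$, and $-k-\frac32\le l'\le k$.

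Put $\varrho:=\cot\theta\sqrt{\beta/(1-\beta)}\in[0,1)$. Then

$$1-\beta v=(1-\beta)(1-\tau^2)\prod_\pm\Big(\cosh\frac\sigma2\pm\varrho\sinh\frac\sigma2\Big).$$

The last two factors have real parts $\cos\frac\gamma2\,(\cosh\frac\alpha2\pm\varrho\sinh\frac\alpha2)$, whose product is at least $\cos^2\frac\gamma2$. Consequently,

$$|1-\beta v|\ge(1-\delta^2)\cos^2(\gamma/2)\,|1-\tau^2|>0\qquad\text{for }|\gamma|<\pi.$$

So $\sqrt{1-\beta v}$ extends holomorphically to this strip. Combining the last bound with Eq. 12, the integrand of $\Lambda(p_s)$ has modulus at most

$$C\,e^{-\lambda\gamma}\cos(\gamma/2)^{-C}\big/\cosh(\alpha/2),$$

uniformly in $\xi$ and $u$. Shifting the contour to $\gamma=\pi-1/\lambda$ proves the second claim. □

### C.3 Proof of the Lower Bounds

**Odd dimension.** Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition, and let $N\le\lambda^C$ be the total variation of $\nu$. Each part has mass $N/2$. Let $\mu_\pm$ be $\nu_\pm/N$ plus an atom of mass $1/2$ at $s=1$. In population $\pm$, draw $s$ from $\mu_\pm$, draw $h$ uniformly from the sphere of radius $s$, and use the exit rule.

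By Eq. 11, the atom makes both direction densities $p_\pm(u\mid\xi)$ at least $(1-\delta)^{d-1}/2$. Lemma 4 also gives $N\ge\lambda^{-C}$. To see this, note that $N$ may be replaced throughout by any larger number, with the atom enlarged to keep total mass one; we take $N=\lambda^C$. Then

$$\sup|p_+-p_-|\le\lambda^Ce^{-\pi\lambda},\qquad|Q_+-Q_-|\ge\lambda^{-C}e^{-2\theta\lambda}.$$

Given $\varepsilon'\in(0,1]$ and a small constant $c_1\in(0,1)$, choose

$$\lambda=\pi^{-1}\log(1/\varepsilon')+C'\big(1+\log L(\varepsilon')\big)$$

with $C'$ large. Then

$$\sup|p_+-p_-|\le c_1\varepsilon',\qquad|Q_+-Q_-|\ge\frac{(\varepsilon')^{2\theta/\pi}}{C\,L(\varepsilon')^C}.\tag{13}$$

First take $\varepsilon'=n^{-1/2}$. The densities are bounded below, so their affinity is at least $1-Cc_1^2/n$, which exceeds $1-1/(4n)$ for small $c_1$. Neither population copies, so both belong to every $\mathbf M_g$. The two-point argument gives $\mathcal R(n,g)\ge|Q_+-Q_-|/6$.

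Next take $\varepsilon'=g>0$. In population $\pm$, let a person copy with probability $1-\min(p_+,p_-)/p_\pm$, evaluated at $(u_*,\xi)$, and use the exit rule otherwise. Given $\xi$, the copying probability is the total variation distance between $p_+$ and $p_-$, which is at most $g$. The non-copying directions have subdensity $\min(p_+,p_-)$ in both populations. The record distributions therefore coincide under every design. Hence $\mathcal W(g)\ge|Q_+-Q_-|$ and $\mathcal R(n,g)\ge|Q_+-Q_-|/2$.

Since $\max\{g,n^{-1/2}\}\ge\varepsilon/2$, Eq. 13 gives the stated lower bounds.

**Even dimension.** Build the same populations in $\mathbb R^{d+1}$, restrict $\xi$ to $\mathbb R^d$, and project $h$ and $\hat y$ onto $\mathbb R^d$. Projection preserves Eq. 1, the weight $w$, and the bound $|h|\le1$. It cannot decrease the affinity between response laws. By rotation invariance, it multiplies both values of $Q$ by $d/(d+1)$. The same bounds follow. □

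## D HIGH-DIMENSIONAL JUDGMENTS

All constants in this appendix are absolute. Put $Z:=\langle h,\xi\rangle/|\xi|^2$.

### D.1 Proof of Theorem 3(a)

From $\hat y-a=(1-w)h+w\xi$ we get $\widehat w-w=(1-w)Z$. The direction of $\xi$ is uniform and independent of its length, and $\mathbb E|\xi|^{-1}=d/((d-1)\delta)$. Hence $\mathbb E|Z|\le2/(\delta\sqrt d)$.

If $w\ne1$ and $Z\neq1$, then $\widehat h-h=(h-\xi)Z/(1-Z)$. When also $|Z|\le t/4\le1/2$, this has norm at most $4|Z|\le t$. Markov's inequality completes the proof. □

### D.2 Proof of Theorem 3(b)

Fix $(h,z)$. Let $D_*$ and $T_*$ be the quantities in Eq. 3 computed with $u_*$ in place of $\bar u$, whether or not the trial is a copying trial.

**Exact unbiasedness on a larger body.** Let $\widetilde{\mathbb E}$ and $\widetilde\Pr$ refer to $\xi$ uniform on the convex hull $\Gamma_h$ of $B_\delta\cup\{h\}$. Write $\xi=h-ru_*$. The ray from $h$ through $\xi$ leaves $\Gamma_h$ at its last intersection $\xi_0=h-r_0u_*$ with the sphere $\partial B_\delta$. Both $\xi_0$ and $r_0\le2$ depend only on $u_*$. Setting $D_*=r_0-r$ extends the definition of $T_*$ to $\Gamma_h$.

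Given $u_*$, the radius $r$ has density proportional to $r^{d-1}$ on $[0,r_0]$. Therefore

$$\widetilde{\mathbb E}[D_*\mid u_*]=\frac{r_0}{d+1},\qquad\widetilde{\mathbb E}[D_*^2\mid u_*]=\frac{2r_0^2}{(d+1)(d+2)}.$$

Substituting into Eq. 3 gives $\widetilde{\mathbb E}[T_*\mid u_*]=|\xi_0+r_0u_*-z|^2=|h-z|^2$. The same density gives

$$\widetilde\Pr\big((d+1)D_*>x\big)\le\Big(1-\frac x{2(d+1)}\Big)_+^d\le e^{-x/4}.\tag{14}$$

**The ball fills almost all of this body.** The body $\Gamma_h$ grows as $h$ moves outward, so it suffices to consider $|h|=1$. Then $\Gamma_h\setminus B_\delta$ lies in a cone with base radius $\delta\cos\theta$ and height $\cos^2\theta$. Let $V_d$ be the volume of the unit ball in $\mathbb R^d$. Using $V_{d-1}/V_d\le\sqrt d$ and $\delta^2d\ge1$,

$$\frac{\operatorname{vol}(\Gamma_h\setminus B_\delta)}{\operatorname{vol}(B_\delta)}\le\frac{V_{d-1}}{d\,V_d}\cdot\frac{\cos^{d+1}\theta}\delta\le\cos^d\theta\le e^{-\delta^2d/2}.\tag{15}$$

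The uniform design is thus the law $\widetilde\Pr$ conditioned on an event of probability at least $1/2$. Under it, Eq. 14 holds with an extra factor of two.

Put $Y:=(2+(d+1)D_*)^2$, so that $|T_*|\le Y$ and $|h-z|^2\le Y$. Under either law, the tail bound gives $\mathbb EY^2\le C$. Splitting at $(d+1)D_*=4L(p)$ also gives

$$\mathbb E[Y\mathbf 1_E]\le C\,p\,L(p)^2\qquad\text{for every event }E\text{ of probability at most }p.\tag{16}$$

The same bounds hold after averaging over $(h,z)$. Exact unbiasedness and Eqs. 15–16 now yield

$$\big|\mathbb E_\xi T_*-|h-z|^2\big|\le4\,\widetilde{\mathbb E}\big[Y\mathbf 1\{\xi\notin B_\delta\}\big]\le C\,p\,L(p)^2.$$

**Copying and orientation.** The inner product $\langle\xi,u_*\rangle$ has the sign of $Z-1$. Thus $\bar u=u_*$ and $T=T_*$ unless $w=1$ or $Z\ge1$. If $Z\ge1$, then

$$|\xi-\delta^2h|^2\le(1-2\delta^2)|\xi|^2+\delta^4\le\delta^2\cos^2\theta.$$

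Comparing volumes gives $\Pr(Z\ge1)\le\cos^d\theta$, so $\Pr(T\ne T_*)\le p$. On non-copying trials, $\bar u$ selects the shorter of the two walks to the boundary, so $D\le D_*$. Hence $|T|\le Y$ always, and Eq. 16 gives $\mathbb E|T-T_*|\le CpL(p)^2$.

We conclude that $|\mathbb ET-Q|\le CpL(p)^2$ and $\operatorname{Var}T\le C$. Averaging $n$ independent trials proves the claim. □

### D.3 Proof of Theorem 3(c)

Use the spherical populations of Appendix C.1 with a fixed radius $s\in[1/2,1]$, so that $Q=s^2$. Differentiate Eq. 11 with $(\xi,u)$ fixed. With $h=\xi+ru$ we have $s^2-qr=\beta+qt=\langle h,\xi\rangle$, and so

$$\partial_s\log p_s=\frac{(d-1)\langle h,\xi\rangle}{s\,q\,r}-\frac\beta{s\,q^2}.$$

Because $\delta\le1/4$, each of $s$, $q$, and $r$ is at least $1/4$. Also $\mathbb E\langle h,\xi\rangle^2\le\delta^2/d$. The Fisher information is therefore at most $C\delta^2d$ for every $\xi$, and

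$$\|\sqrt{p_s}-\sqrt{p_1}\|_2\le C\delta\sqrt d\,(1-s).$$

Take $1-s=c\min\{1,(n\delta^2d)^{-1/2}\}$ with $c$ small. The affinity is then at least $1-1/(4n)$, while the two values of $Q$ differ by at least $1-s$. The two-point argument completes the proof. □
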